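# The Limits of Bootstrap Estimates of Kullback-Leibler Information in Regression with Many Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Shibata (1995) showed that five bootstrap corrections to the log maximum likelihood are asymptotically equivalent when the number of parameters is fixed. We determine how far this extends to linear regression with $n$ observations and a growing number $p$ of regressors. We assume a correctly specified mean, i.i.d. errors with all moments, a fixed design with small leverages $h_i$, and nonparametric bootstrapping with exchangeable weights.

For the ordinary bootstrap with $\max h_i\le n^{-\delta}$, the five corrections agree up to $o(1)$ if and only if $\sum h_i^2\to0$. The resulting barrier at $p=\sqrt n$ cannot be removed by changing the weights or by taking an affine combination of the corrections, if the weights are nonnegative, of size $n^{o(1)}$ and the same for all designs. For $\sqrt n\ll p\le n^{1-\delta}$, the smallest worst-case error of such a method, over designs with at most $p$ columns and leverages at most $2p/n$, is $(3/2-\sqrt2+o(1))\,p^2/n$.

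The barrier can be passed on balanced designs, which include typical Gaussian designs with any $p=o(n)$. There each correction becomes accurate up to $o(1)$ under exactly one bounded weight distribution, which we construct.

**Key Words and Phrases:** Kullback-Leibler Information, Bias Correction, Weighted Bootstrap, Leverage, Minimax Bound, Lambert Function

## 1 Introduction

An information criterion adds to the log maximum likelihood an estimate of its bias. We study this estimate for the regression model
$$\mathbf y=X\boldsymbol\beta+\sigma\boldsymbol\epsilon .$$
Here $X$ is a nonrandom $n\times p$ matrix of rank $p$ with rows $\mathbf x_i^T$. The $\epsilon_i$ are independent copies of a fixed variable with mean 0, variance 1, fourth moment $\kappa$ and all moments finite. Let $\ell(\boldsymbol\theta)=\sum_i\ell_i(\boldsymbol\theta)$ be the normal log likelihood of $\boldsymbol\theta=(\boldsymbol\beta,\sigma)$, and let $\hat{\boldsymbol\theta}$ maximize it. Apart from its sign and a term common to all models, the Kullback-Leibler information of the fitted model is
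$$T=-\frac n2\log 2\pi\hat\sigma^2-\frac{n\sigma^2+\|X(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|^2}{2\hat\sigma^2}.$$
The required correction is $b=\mathrm E\{T-\ell(\hat{\boldsymbol\theta})\}$. For normal errors it equals $-n(p+1)/(n-p-2)$ (Sugiura (1978), Hurvich and Tsai (1989)).

The values of $T$ for two nested models may differ by only a bounded amount, so Shibata (1995) asked for precision at the constant order. Accordingly, we call an estimate $B$ *accurate* if $\mathrm E|B-b|\to0$.

Bootstrap estimates of $b$ go back to Efron (1983). They were developed by Ishiguro, Sakamoto and Kitagawa (1997) and by Cavanaugh and Shumway (1997). Shibata (1995) listed five of them, $B_1,\dots,B_5$. He showed that for fixed $p$ they and their combinations are equivalent to each other, and in most cases to Takeuchi's correction. Konishi and Kitagawa (1996) treated higher order terms for fixed $p$, and Arlot (2009) analyzed penalties with general exchangeable weights in histogram regression.

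The bootstrap is known to fail when $p$ is proportional to $n$. El Karoui and Purdom (2018) showed that resampling pairs inflates the variance of least squares, and tuned the weights numerically for each ratio $p/n$. Clarté et al. (2024) treated regularized estimates. Du and Patil (2024) described weighted ridge regression through the $S$-transform of the weights. Park and Lee (2026) found the limiting errors of bootstrap estimates of prediction error in logistic regression. These are first order results, which on the scale of $b$ leave an error $o(n)$. They do not decide for which $p$ a correction is accurate.

In this paper we obtain an expansion that reaches the constant order, for fixed designs with small leverages and exchangeable weights (Theorem 1). It has three consequences.

* For the ordinary bootstrap, the corrections agree up to $o(1)$ exactly when the sum of the squared leverages tends to zero (Example 1).
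* If one set of nonnegative weights of size $n^{o(1)}$ must serve all designs, no fixed combination of the corrections is accurate beyond $p=o(\sqrt n)$. We find the minimax error, with its constant, for $\sqrt n\ll p\le n^{1-\delta}$ (Theorem 2).
* On balanced designs, each correction can be made accurate by a unique bounded weight distribution. For Gaussian designs this covers all $p=o(n)$ (Theorem 3).

The lower bound concerns these bootstrap methods and not all estimates of $b$, since for normal errors $b$ is known.

## 2 Correction by Weighted Bootstrapping

A nonparametric bootstrap sample is described by the number of times $w_i$ that the pair $(\mathbf x_i,y_i)$ is drawn. We allow more general weights. An event is called *negligible* if its probability is $O(n^{-k})$ for every $k$.

**Assumption 1**

The weights $w_1,\dots,w_n$ are nonnegative, exchangeable, independent of $\mathbf y$, and add up to $n$. For some $\omega=\omega_n\ge2$, the event $\max w_i>\omega$ is negligible.

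The ordinary bootstrap satisfies this with $\omega=\log n$, because $\mathrm P(w_i\ge m)\le1/m!$.

Let $\hat{\boldsymbol\theta}^*$ maximize $\ell^*=\sum w_i\ell_i$, and let $\mathrm E_*$ denote expectation over the weights. The five corrections are
$$B_1=\mathrm E_*\{\ell(\hat{\boldsymbol\theta}^*)-\ell^*(\hat{\boldsymbol\theta}^*)\},\qquad B_2=2\mathrm E_*\{\ell(\hat{\boldsymbol\theta}^*)-\ell(\hat{\boldsymbol\theta})\},\qquad B_3=2\mathrm E_*\{\ell^*(\hat{\boldsymbol\theta})-\ell^*(\hat{\boldsymbol\theta}^*)\},$$
$$B_4=2\mathrm E_*\{\ell(\hat{\boldsymbol\theta}^*)-\ell^*(\hat{\boldsymbol\theta})\},\qquad B_5=2\mathrm E_*\{\ell(\hat{\boldsymbol\theta})-\ell^*(\hat{\boldsymbol\theta}^*)\}.$$

A convention is needed, since an ordinary bootstrap sample may consist of one repeated pair. We put $\hat{\boldsymbol\theta}^*=\hat{\boldsymbol\theta}$ if there is no unique maximizer, or if the expression in braces in $B_2$ or $B_3$ is less than $-n^2$. All $B_j$ are zero if $\hat\sigma=0$. Similarly, $T-\ell(\hat{\boldsymbol\theta})$ is replaced by zero in $b$ if it is undefined or exceeds $n^2$ in modulus. Under our assumptions these rules act only on negligible events.

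Since $\mathrm E_*\ell^*=\ell$, we have
$$B_4=B_2,\qquad B_5=B_3,\qquad B_2=2B_1-B_3. \tag{2.1}$$

Let $H=X(X^TX)^{-1}X^T$, $P=I-H$ and $W=\mathrm{diag}(w_i)$. Put
$$\gamma=\frac pn,\quad h_i=H_{ii},\quad h=\max_i h_i,\quad \Delta=\sum_i(h_i-\gamma)^2,\quad \Lambda=\sum_{i\ne j}H_{ij}^4 .$$
Then $1/n\le\gamma\le h$, $\ \sum h_i^2=\Delta+p^2/n$ and $\Lambda\le h\sum h_i^2$.

**Assumption 2**

(i). $\omega^kh\to0$ for every $k$.

(ii). The complement of the event $\mathcal G=\{\|H(W-I)H\|\le1/4\}$ is negligible.

Condition (ii) holds whenever $\omega h\log n\to0$. To see this, we use Corollary 10.3 of Mackey et al. (2014). Let $A_{ij}$ be symmetric $p\times p$ matrices with sum zero, $\|A_{ij}\|\le r$ and $\|\sum A_{ij}^2\|\le nr'$, and let $\pi$ be a uniform permutation. Then
$$\mathrm P\Big(\lambda_{\max}\Big(\sum_iA_{i\pi(i)}\Big)\ge t\Big)\le p\exp\Big\{-\frac{t^2}{12r'+4\sqrt2\,rt}\Big\}.$$
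Normalize $X^TX=I$ and take $A_{ij}=\pm(w_j-1)\mathbf x_i\mathbf x_i^T$ with $r=r'=\omega h$. In particular, Assumption 2 holds if $h=O(n^{-\delta})$ for some $\delta>0$ and $\omega=n^{o(1)}$.

Let $\nu$ be a distribution with bounded support, mean 1, variance $v$ and third central moment $\mu$. Define
$$\Gamma(c)=\int\frac{wc}{1+wc}\,\nu(dw),\qquad S(\gamma)=\frac{(1-\gamma)\,c(\gamma)}{\gamma},$$
where $c(\gamma)$ is the inverse of $\Gamma$ near zero. The equation $\Gamma(c)=\gamma$ also occurs in El Karoui and Purdom (2018), and $S$ is Voiculescu's $S$-transform evaluated at $-\gamma$. Inverting the power series gives
$$S(\gamma)=1+v\gamma+(2v^2-\mu)\gamma^2+\cdots. \tag{2.2}$$
We put
$$\Phi_1=\tfrac12\{(\gamma S)'-1\},\qquad \Phi_3=\log S,\qquad \Phi_2=2\Phi_1-\Phi_3,$$
$$C_1=v-2v^2+\tfrac32\mu,\qquad C_3=v-v^2+\mu,\qquad C_2=2C_1-C_3 .$$
Through Theorem 2, $\nu$ is the empirical distribution of $w_1,\dots,w_n$.

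We now prepare a lemma on weighted least squares. By invariance we may take $\boldsymbol\beta=0$, $\sigma=1$ and $X^TX=I$. We condition on $\nu$, so that the weights are a uniform permutation of fixed numbers. By Markov's inequality, after discarding a negligible set of $\nu$, we may suppose that $\max w_i\le\omega$ and that $\mathcal G^c$ is conditionally negligible, uniformly in $\nu$. We write $f\lesssim g$ or $f=\tilde O(g)$ if $|f|\le\mathrm{const}\cdot\omega^kg$ for a fixed $k$.

The lemma is stated for the complex weights $1+s(w_i-1)$ with $|s|\le3$. This will let us obtain $B_1$ from $B_3$ by differentiation in $s$. *From here to the end of the proof of Lemma 1, the symbols $w_i,W,v,\mu,\Gamma$ and $c=c(\gamma)$ refer to these weights.* The event $\mathcal G$ is unchanged.

On $\mathcal G$ the matrix $A=X^TWX$ satisfies $\|A^{-1}\|\le4$. Put $Q=XA^{-1}X^T$ on $\mathcal G$ and $Q=H$ elsewhere, and let
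$$R=I-QW,\qquad M=WR,\qquad \tau=\frac{\gamma}{(1-\gamma)c}=1+\tilde O(\gamma).$$
Then $Q^T=Q$, $\ \|Q\|\le4$, $\ |Q_{ij}|\le4\sqrt{h_ih_j}$ and $\sum_j|Q_{ij}|^2\le16h_i$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 1**

Let $F=\mathrm E_*M-\tau P$ and $\eta=\sqrt h\,(1+\Delta)+\Lambda$. Under Assumptions 1 and 2, uniformly in $|s|\le3$,
$$\|F+v\,\mathrm{diag}(h_i-\gamma)\|_F\lesssim\eta,\qquad \mathrm{tr}\,F=(v-v^2+\mu)\Delta+\tilde O(\eta),\qquad \mathrm{Var}_*(\mathrm{tr}\,M)\lesssim nh^2 .$$

**Proof**

All variables below are bounded by a fixed power of $n$. With negligible error, we may therefore compute as if $\mathcal G$ held for the weights and for each of their transpositions.

Put $q_i=\mathbf x_i^T(A-w_i\mathbf x_i\mathbf x_i^T)^{-1}\mathbf x_i$. Then $q_i\lesssim h$, $\ Q_{ii}=q_i/(1+w_iq_i)$ and $R_{ii}=1/(1+w_iq_i)$. Our argument adapts the leave-one-out method of random matrix theory to permutations.

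*Step 1: exchanging two weights.* Let a prime indicate that $w_i$ and $w_j$ have been exchanged. Both $Y=Q$ and $Y=R$ satisfy $\{I+Q(W'-W)\}Y'=Y$. Rows $i$ and $j$ of this identity form a $2\times2$ system. Solving it for row $i$ gives
$$Y_i'=\frac{1+w_iq_i}{1+w_jq_i}\,Y_i+\tilde O(|Q_{ij}|)\,Y_j+\tilde O(|Q_{ij}|^2)\,Y_i .$$
For a constant $t$, exchangeability gives $\mathrm E_*(w_i-t)Y_i=n^{-1}\sum_j\mathrm E_*(w_j-t)Y_i'$. Hence, for $t=0$ and $t=\tau$,
$$\mathrm E_*(W-tI)Y=\mathrm E_*(D_t+N_t)Y, \tag{2.3}$$
where
$$D_t=\mathrm{diag}\{(1+w_iq_i)\varphi_t(q_i)\},\qquad \varphi_t(q)=\frac1n\sum_j\frac{w_j-t}{1+w_jq}.$$
The off-diagonal entries of $N_t$ are $\tilde O(|Q_{ij}|/n)$ and its diagonal entries are $\tilde O(h_i/n)$. Thus $\|N_t\|_F^2\lesssim h$ and $\mathrm{tr}\,N_tY\lesssim h$.

The definition of $\tau$ gives $\varphi_\tau(c)=0$, so
$$(D_\tau)_{ii}=\{-v+\tilde O(h)\}(q_i-c). \tag{2.4}$$
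We also have $PM=M$, $PR=P$, $RP=R$ and $HWQ=H$. Multiplying (2.3) by $P$ or by $H$ therefore gives
$$F=P\,\mathrm E_*(D_\tau+N_\tau)R,\qquad G:=H-\tau\mathrm E_*Q=H\,\mathrm E_*(D_\tau+N_\tau)Q. \tag{2.5}$$

*Step 2: the means of the $q_i$.* Put $\rho^2=\mathrm E_*\sum|q_i-c|^2$ and $\zeta^2=h(1+\Delta+\rho^2)$. For a diagonal matrix $D$ we have $\|HD\|_F+\|DQ\|_F\le5\sqrt h\,\|D\|_F$. Hence $\|G\|_F\lesssim\zeta$ by (2.4) and (2.5). Furthermore,
$$Q_{ii}=\frac c{1+w_ic}+\{1+\tilde O(h)\}(q_i-c),\qquad \mathrm E_*\frac c{1+w_ic}=\frac\gamma\tau .$$
Reading off the diagonal of $G$, we obtain
$$\sum_i|\mathrm E_*q_i-c-(h_i-\gamma)|^2\lesssim\zeta^2. \tag{2.6}$$

*Step 3: the variances of the $q_i$.* For a function $f$ of the weights, let $f^{kl}$ be its value after exchanging $w_k$ and $w_l$, and put $\mathcal Df=n^{-1}\sum_{k<l}|f^{kl}-f|^2$. The spectral gap of random transpositions (Diaconis and Shahshahani (1981)) gives
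$$\mathrm{Var}_*f\le\tfrac12\mathrm E_*\mathcal Df .$$
Applied to $|f|^2$, this yields $\mathrm{Var}_*|f|^2\le2\mathrm E_*|f|^2\mathcal Df$. By the Cauchy-Schwarz inequality it follows that
$$\mathrm E_*|f-\mathrm E_*f|^4\le5\,\mathrm E_*(\mathcal Df)^2. \tag{2.7}$$

Let $K_{ij}=|Q_{ij}|^2$, let $K^\circ$ be the off-diagonal part of $K$, and put $\Lambda_*=\mathrm E_*\|K^\circ\|_F^2$. We apply the Woodbury formula to $A$ and to $A-w_i\mathbf x_i\mathbf x_i^T$, noting that the latter does not involve $w_i$. This gives
$$Q_{ij}^{kl}-Q_{ij}\lesssim(|Q_{ik}|+|Q_{il}|)(|Q_{kj}|+|Q_{lj}|),\qquad q_i^{kl}-q_i\lesssim K^\circ_{ik}+K^\circ_{il}.$$
In particular an exchange alters $\mathrm{tr}\,M=n-\sum w_i^2Q_{ii}$ by $\tilde O(h)$, which proves the third assertion of the lemma. We also obtain
$$\sum_i\mathrm{Var}_*q_i\lesssim\Lambda_*,\qquad \mathcal DQ_{ij}\lesssim(K^2)_{ij}+h^2/n .$$

The row sums of $K$ are at most $16h$, so the off-diagonal part of $K^2$ has Frobenius norm $\tilde O(h\|K^\circ\|_F)$. Now use (2.7), the identity $\tau\mathrm E_*Q=H-G$ and the bound $G_{ij}\lesssim h$. They give
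$$\Lambda_*\lesssim\Lambda+\|G\|_F^2+h^2\Lambda_*+h^4 .$$
By Assumption 2(i) the term $h^2\Lambda_*$ can be absorbed, so $\Lambda_*\lesssim\Lambda+\zeta^2$.

Together with (2.6), this gives $\rho^2\lesssim\Delta+\Lambda+\zeta^2$. Absorbing $h\rho^2$ in the same way, we get $\rho^2\lesssim\Delta+\Lambda+h$. Thus $\zeta$, $\zeta^2$ and $\zeta\sqrt\Delta$ are all $\tilde O(\eta)$, and
$$\mathrm E_*\sum_i(q_i-c)^2=\Delta+\tilde O(\eta). \tag{2.8}$$

*Step 4: the matrix $F$.* Since $PD_\tau R-D_\tau=-HD_\tau R-D_\tau QW$, equation (2.5) gives $\|F-\mathrm E_*D_\tau\|_F\lesssim\zeta$. The first assertion now follows from (2.4) and (2.6).

Take traces in (2.3) with $t=0$ and $Y=Q$, and in the first equation of (2.5). Since $\mathrm{tr}\,WQ=p$ and $RP=R$, we get
$$p=\mathrm E_*\sum_i\Gamma(q_i)+\tilde O(h),\qquad \mathrm{tr}\,F=\mathrm E_*\sum_i\varphi_\tau(q_i)+\tilde O(h).$$
For $q=\tilde O(h)$, Taylor's formula gives
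$$\Gamma(q)=\gamma+\Gamma'(c)(q-c)-\{1+v+\tilde O(h)\}(q-c)^2,$$
$$\varphi_\tau(q)=\varphi_\tau'(c)(q-c)+\{2v+\mu+\tilde O(h)\}(q-c)^2,$$
with the constants $\Gamma'(c)=1+\tilde O(h)$ and $\varphi_\tau'(c)=-v+\tilde O(h)$. By (2.8), the first trace identity gives $\mathrm E_*\sum(q_i-c)=(1+v)\Delta+\tilde O(\eta)$. The second then gives
$$\mathrm{tr}\,F=\{-v(1+v)+2v+\mu\}\Delta+\tilde O(\eta),$$
which is the remaining assertion. ∎

We return to the original weights. Put $Z=\sum_i(h_i-\gamma)\epsilon_i^2$, which has mean zero and variance $(\kappa-1)\Delta$.

**Theorem 1**

Under Assumptions 1 and 2,
$$b=-\frac{n\gamma}{1-\gamma}-\frac{\kappa-1}2+o(1),$$
and for $j=1,2,3$,
$$B_j=\mathrm E_*\Big\{-n\Phi_j(\gamma)+C_j\Delta-v\Big(\frac{\kappa-1}2+Z\Big)\Big\}+r_j .$$
Here the expectation is restricted to $\max w_i\le\omega$, and $\mathrm E|r_j|=o(1+\Delta)+\tilde O(\Lambda)$.

**Proof**

We use the inequality of Whittle (1960): for every fixed $k$ and every matrix $J$, the $L^k$ norm of $\boldsymbol\epsilon^TJ\boldsymbol\epsilon-\mathrm{tr}\,J$ is $O(\|J\|_F)$.

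Put $V=\boldsymbol\epsilon^TP\boldsymbol\epsilon$. Then
$$T-\ell(\hat{\boldsymbol\theta})=\frac n2\Big(1-\frac{n+\boldsymbol\epsilon^TH\boldsymbol\epsilon}{V}\Big).$$
The numerator has mean $n+p$ and variance $O(p)$. The denominator has mean $n-p$ and variance $(\kappa-1)n+o(n)$. Off a negligible event, both are within $n^{2/3}$ of their means. A second order expansion of the ratio, whose remainder has mean $O(n^{-3/2})$, gives the formula for $b$.

For the $B_j$ we condition on $\nu$ as before, and attach the index $s$ to the objects of Lemma 1. Put
$$U_s=\boldsymbol\epsilon^T(M_s-\tau_sP)\boldsymbol\epsilon,\qquad g(s)=n\log\frac{\boldsymbol\epsilon^TM_s\boldsymbol\epsilon}{V}=n\log\tau_s+n\log\Big(1+\frac{U_s}{\tau_sV}\Big).$$
The matrix $M_s-\tau_sP$ is analytic in $s$, with trace $\tilde O(p)$ and Frobenius norm $\tilde O(\sqrt n)$. Apply Whittle's inequality on $|s|=3$ and then Cauchy's formula. This shows that, off a negligible event,
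$$|V-n|+\sup_{|s|\le2}|U_s|\lesssim n\vartheta,\qquad \vartheta=\gamma+n^{-1/3}. \tag{2.9}$$
On the intersection of $\mathcal G$ and (2.9), the function $g$ is analytic in $|s|\le2$.

For real $s$ near 1, $\boldsymbol\epsilon^TM_s\boldsymbol\epsilon$ is the minimized weighted sum of squares. Its derivative at $s=1$ is $\sum(w_i-1)(y_i-\mathbf x_i^T\hat{\boldsymbol\beta}^*)^2$. Therefore
$$g(1)=2\{\ell(\hat{\boldsymbol\theta})-\ell^*(\hat{\boldsymbol\theta}^*)\},\qquad g'(1)=2\{\ell(\hat{\boldsymbol\theta}^*)-\ell^*(\hat{\boldsymbol\theta}^*)\}.$$
These quantities and $\ell^*(\hat{\boldsymbol\theta})-\ell(\hat{\boldsymbol\theta})$ are $\tilde O(n)$, so our convention is inactive on this event. Off the event, the convention makes all integrands $O(n^2)$. Up to negligible errors in $L^1$, we thus have $B_3=\mathrm E_*g(1)$ and $B_1=\frac12\mathrm E_*g'(1)$.

Expanding the logarithm gives
$$g(s)=n\log\tau_s+\frac n{\tau_sV}\,U_s-\frac{U_s^2}{2n}+\tilde O\Big(\frac{\vartheta|U_s|^2}n\Big).$$
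The factor $n/(\tau_sV)=1+\tilde O(\vartheta)$ does not depend on the permutation. By Lemma 1, with an error $\tilde O(\eta)$ in $L^2$,
$$\mathrm E_*U_s=(s^2v-s^4v^2+s^3\mu)\Delta-s^2vZ .$$

For the quadratic term, put $U^0=\sum(w_i-1)\epsilon_i^2$. The difference $U_s-sU^0$ is a quadratic form with matrix $-W_sQ_sW_s+H+(1-\tau_s)P$, whose Frobenius norm is $\tilde O(\sqrt p)$. By Lemma 1 its trace has mean $\tilde O(\Delta+\eta)$ and variance $\tilde O(nh^2)$. Hence $U_s-sU^0$ has $L^2$ norm $\tilde O(\sqrt{nh}+\Delta+\eta)$, while $U^0$ has $L^2$ norm $\tilde O(\sqrt n)$. Since $\Delta+\eta\lesssim nh$, we obtain $\mathrm E|U_s^2-(sU^0)^2|\lesssim n\eta$.

The variance formula for a linear permutation statistic gives
$$\frac1n\mathrm E_*(U^0)^2=\frac v{n-1}\sum_i\Big(\epsilon_i^2-\frac{\|\boldsymbol\epsilon\|^2}n\Big)^2,$$
which equals $v(\kappa-1)+\tilde O(n^{-1/2})$ in $L^1$. Altogether,
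$$\mathrm E_*g(s)=n\log\tau_s+(s^2v-s^4v^2+s^3\mu)\Delta-s^2v\Big(\frac{\kappa-1}2+Z\Big)+r(s),$$
where $\mathrm E|r(s)|\lesssim\eta+\vartheta(1+\Delta)$ uniformly in $|s|\le2$. Cauchy's formula gives the same bound for $r'(1)$. By Assumption 2(i) this bound is $o(1+\Delta)+\tilde O(\Lambda)$.

It remains to identify the first term. Clearly $\log\tau_1=-\Phi_3$. Put $a_k=\int w^k(1+wc)^{-2}d\nu$, so that $a_0+ca_1=1-\gamma$ and $c'(\gamma)=1/a_1$. Differentiating $\Gamma_s(c_s)=\gamma$ at $s=1$ gives
$$-\partial_s\log\tau_s=\partial_s\log c_s=\frac{a_0}{a_1}-1=\{(1-\gamma)c\}'-1=2\Phi_1 .$$
Averaging over $\nu$ and using (2.1) completes the proof. ∎

By (2.1), a linear combination of $B_1,\dots,B_5$ whose coefficients add up to $\lambda\ne0$ has the form $\lambda B(a)$, where
$$B(a)=(1-a)B_3+aB_1 .$$
The values $a=0,1,2$ give $B_3,B_1,B_2$. Write $\bar v=\mathrm E_*v$ and $\bar\mu=\mathrm E_*\mu$. Substituting (2.2) into Theorem 1, we obtain for fixed $\lambda$ and $a$
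$$\lambda B(a)-b=(1-\lambda\bar v)\Big(p+\frac{p^2}n+\frac{\kappa-1}2\Big)-\alpha\frac{p^2}n+C\sum_ih_i^2-\lambda\bar vZ+r, \tag{2.10}$$
where $\mathrm E|r|=o(1+\sum h_i^2)$ and
$$\alpha=\frac\lambda2(1+a)\,\mathrm E_*v^2,\qquad C+2\alpha=\lambda\bar v+\lambda\Big(1+\frac a2\Big)\bar\mu. \tag{2.11}$$

**Example 1**

For the ordinary bootstrap, $\bar v$, $\mathrm E_*v^2$ and $\bar\mu$ are all $1+O(1/n)$. If $h\le n^{-\delta}$, then up to $o(1+\sum h_i^2)$ in $L^1$,
$$B_1-b=\frac12\sum h_i^2-\frac{p^2}n-Z,\qquad B_2-b=-\frac{3p^2}{2n}-Z,\qquad B_3-b=\sum h_i^2-\frac{p^2}{2n}-Z .$$
To this order, the correction $B_2$ of Cavanaugh and Shumway penalizes too much on average, and $B_3$ too little, whatever the design. Their difference is $\sum h_i^2+p^2/n$. Hence the five corrections agree up to $o(1)$ in $L^1$ if and only if $\sum h_i^2\to0$, and in that case all of them are accurate.

One might hope to cancel the second order terms of (2.10) by choosing the weights and the combination together. For $\lambda=\bar v=1$ this requires $\alpha=C=0$, that is, $a=-1$ and $\bar\mu=-2$. Nonnegative weights with mean and variance one cannot have a negative third central moment. The next theorem turns this obstruction into a sharp bound.

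Let $\mathcal X_{n,p}$ be the class of full rank designs with $n$ rows, at most $p$ columns and all leverages at most $2p/n$. By Example 1, the ordinary bootstrap is accurate uniformly over this class when $p=o(\sqrt n)$.

**Theorem 2**

Suppose that $\liminf p/\sqrt n>0$ and $p\le n^{1-\delta}$ for some $\delta>0$. Let $B$ be a fixed linear combination of $B_1,\dots,B_5$ whose coefficients add up to $\lambda\ge1$. Let the weights satisfy Assumption 1 with $\omega=n^{o(1)}$. Their distribution may depend on $n$ and $p$, but is the same for all designs in $\mathcal X_{n,p}$. Then
$$\sup_{X\in\mathcal X_{n,p}}\mathrm E|B-b|\ \ge\ \Big(\frac32-\sqrt2-o(1)\Big)\frac{p^2}{\lambda n}.$$
If $p/\sqrt n\to\infty$, the bound is attained by $B=\lambda B_3$ with subsampling without replacement. The weights are $n/m$ on a random set of $m$ observations and zero elsewhere, where $m$ is the integer nearest to $n/(1+v_0)$ and
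$$\lambda v_0=1-(\sqrt2-1)\frac p{\lambda n}.$$

**Proof**

By the theorem of Horn (1954), every vector in $[0,1]^n$ with integer sum $d$ is the diagonal of an orthogonal projection of rank $d$. Let $X_0$ have $p$ columns and equal leverages.

Put $d=\lfloor(\sqrt2-1)p\rfloor$ and $x=d/p$. On the convex set of leverage vectors with sum $d$ and entries in $[0,2p/n]$, the sum $\sum h_i^2$ ranges from $d^2/n$ to $(2+o(1))dp/n$. So for each $t\in[1,3/2]$ there is a design $X_t\in\mathcal X_{n,p}$ with $d$ columns and $\sum h_i^2=txp^2/n$.

Let $e_0$ and $e_t$ be the values of $(n/p^2)\,\mathrm E(B-b)$ at $X_0$ and $X_t$. We may suppose that $|e_0|\le1$, since otherwise the bound holds. Then (2.10) gives $1-\lambda\bar v\lesssim p/n$, so $\lambda\bar v\to1$. In the difference $e_t-xe_0$ the terms linear in the number of columns cancel, leaving
$$e_t-xe_0=\alpha x(1-x)+C(t-1)x+o(1). \tag{2.12}$$

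Suppose first that $|1+a|\ge1$. Since $\mathrm E_*v^2\ge\bar v^2$, equation (2.11) gives $|\alpha|\ge1/(2\lambda)-o(1)$. In this case we take $t=1$.

Suppose next that $-2<a<0$. The weights are nonnegative, so
$$\Big(\int w^2d\nu\Big)^2\le\int w\,d\nu\int w^3d\nu,$$
which says that $\mu\ge v^2-v$. Hence $\lambda\bar\mu\ge1/\lambda-1-o(1)$. Since $0<1+a/2<1$ and $\lambda\ge1$, equation (2.11) gives $C+2\alpha\ge1/\lambda-o(1)$. In this case we take $t=1+(1-x)/2$, so that the right side of (2.12) is $x(1-x)(C+2\alpha)/2+o(1)$.

In both cases $|e_t-xe_0|\ge x(1-x)/(2\lambda)-o(1)$. Therefore
$$\max(|e_0|,|e_t|)\ge\frac{x(1-x)}{2\lambda(1+x)}-o(1)=\frac{3/2-\sqrt2}\lambda-o(1).$$

For the stated subsampling weights we have $v=v_0+O(1/n)$ and $\mu=v^2-v$. With $a=0$ this gives $C=0$ and $\alpha\to1/(2\lambda)$. Also $\mathrm E|Z|=O(p/\sqrt n)=o(p^2/n)$ throughout $\mathcal X_{n,p}$. For any sequence of designs in the class with $xp$ columns, $0<x\le1$, equation (2.10) now gives
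$$\frac{\lambda n}{p^2}\,\mathrm E|\lambda B_3-b|=\Big|(\sqrt2-1)x-\frac{x^2}2\Big|+o(1).$$
The first term on the right is at most $3/2-\sqrt2$. ∎

The combinations considered by Shibata have $\lambda=1$. Among them, $B_3$ computed from subsamples of slightly more than half the data is thus asymptotically minimax.

The proof of Theorem 2 used designs with unequal leverages. We now show that the barrier can be passed on a smaller class. Call a sequence of designs *balanced* if Assumption 2 holds, $\Delta\to0$ and $\Lambda\to0$.

**Example 2**

Let the rows of $X$ be drawn independently from a nonsingular centered normal distribution, and let $p=o(n)$. Then $H$ is a uniformly distributed projection. Each $h_i$ has the $\mathrm{Beta}(p/2,(n-p)/2)$ distribution, so $\mathrm E\Delta\le2\gamma$. Given $h_i$, the rest of row $i$ is uniform on a sphere of squared radius $h_i(1-h_i)$, so $\mathrm E\Lambda\le3\gamma$. Also $h\le\gamma+\sqrt\Delta$.

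For bounded weights, standardize the rows and apply Bernstein's inequality to $X^TX$ and $X^T(W-I)X$ on a net of $9^p$ unit vectors. This shows that $\mathcal G^c$ has probability exponentially small in $n$. By Markov's inequality, with probability tending to one, $X$ lies in a set of designs from which every sequence is balanced. In particular, balanced sequences exist for every $p=o(n)$.

From now on $\nu$ is a fixed distribution on $[0,\infty)$ with bounded support and mean one. By *$\nu$-weights* we mean a uniform permutation of the averages of its quantile function over the $n$ intervals $((i-1)/n,\,i/n]$. They satisfy Assumption 1 with a constant $\omega$.

**Theorem 3**

For each $j=1,2,3$ there is exactly one such distribution $\nu_j$ for which $B_j$, computed with $\nu_j$-weights, is accurate on every balanced sequence of designs. For any other $\nu$ there is an integer $k\ge1$ such that, on balanced sequences, $B_j$ is accurate if and only if $p=o(n^{1-1/k})$.

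The distribution $\nu_3$ is that of
$$\xi=\frac{\sin\psi}\psi\,e^{\psi\cot\psi},\qquad \psi\text{ uniform on }(0,\pi),$$
and $\nu_1$ has the density
$$\frac2{1+w}\,\mathrm P\Big(\xi>\frac{2\sqrt e\,w}{1+w}\Big),\qquad 0<w<\frac{\sqrt e}{2-\sqrt e}.$$
The distributions $\nu_1,\nu_2,\nu_3$ have variance one and third central moments $4/3$, $7/4$ and $1/2$, respectively.

**Proof**

The empirical distribution of the $\nu$-weights has mean one and is within $O(1/n)$ of $\nu$ in Wasserstein distance. Replacing it by $\nu$ changes $\Gamma(c)$ by $O(|c|^2/n)$ on a fixed complex disc. It therefore changes $n\Phi_j(\gamma)$ by $O(\gamma)$. On a balanced sequence, Theorem 1 thus gives, in $L^1$,
$$B_j-b=n\Big\{\frac\gamma{1-\gamma}-\Phi_j(\gamma)\Big\}+(1-v)\frac{\kappa-1}2+o(1),$$
where $\Phi_j$ and $v$ now belong to $\nu$.

Since $\Phi_j(\gamma)=v\gamma+\cdots$, the correction is accurate on every balanced sequence if
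$$\Phi_j(\gamma)=\frac\gamma{1-\gamma}\quad\text{near }\gamma=0. \tag{2.13}$$
Otherwise let the two power series first differ at $\gamma^k$. For $k\ge2$, the error is a nonzero multiple of $(1+o(1))p^k/n^{k-1}$, plus $o(1)$. For $k=1$, it is asymptotic to $(1-v)\{p+(\kappa-1)/2\}$ and never tends to zero.

The coefficient of $\gamma^k$ in $\Phi_j$ is a nonzero multiple of the $k$th coefficient of $S$, plus a polynomial in the earlier ones. So (2.13) determines $S$, hence all moments of $\nu$, and hence $\nu$. The stated variances and third moments follow from (2.2). In view of Example 2, it remains to show that (2.13) is solved by a distribution on $[0,\infty)$ with bounded support.

*The case $j=3$.* On the contour $z=\psi\cot\psi+i\psi$, $|\psi|<\pi$, we have $e^z/z=\xi\in(0,e]$ and $\arg z=\psi$. Integrating $(e^z/z)^k\,dz/z$ along it gives $\mathrm E\xi^k=k^k/k!$. Hence the Lambert function $L$, defined by $Le^L=z$, satisfies
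$$L(z)=\sum_{k\ge1}\frac{(-k)^{k-1}}{k!}z^k=\mathrm E\log(1+\xi z),\qquad |z|<1/e. \tag{2.14}$$
This representation is known (Kalugin et al. (2012)), and the law of $\xi$ occurs in free probability (Sakuma and Yoshida (2013)).

For this law $\Gamma(c)=cL'(c)=L(c)/(1+L(c))$. Thus $L(c)=\gamma/(1-\gamma)$ and $S=c/L(c)=e^{L(c)}$, which is (2.13).

*The case $j=1$.* Regard $u=1/(1-\gamma)$ as a function of $c$, so that
$$\frac1{u(c)}=\int\frac{\nu(dw)}{1+wc}. \tag{2.15}$$
Integrating (2.13) gives $c=1-u+2u\log u$. Put $z=(c-1)/(2\sqrt e)$, which satisfies $|z|<1/e$ near $c=0$. The solution with $u(0)=1$ is $u=\sqrt e\,z/L(z)$. By (2.14),
$$\frac1u=\frac1{\sqrt e}\int_0^e\frac{\mathrm P(\xi>t)}{1+tz}\,dt=\int_0^e\frac{2\,\mathrm P(\xi>t)}{2\sqrt e-t+tc}\,dt .$$
Since $e<2\sqrt e$, the substitution $w=t/(2\sqrt e-t)$ turns this into (2.15) with the stated density. Its mass and mean are one because $u(0)=u'(0)=1$.

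*The case $j=2$.* In terms of $u$, equation (2.13) reads $u=\mathcal Tu$, where
$$(\mathcal Tu)(c)=\exp\int_0^c\frac{dt}{f_u(t)},\qquad f_u(c)=c+u(c)+\log\frac c{u(c)-1}.$$
Let $\mathcal P$ be the class of functions that are analytic at zero and on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and have nonnegative imaginary part in the upper half plane. These are complete Bernstein functions. We use three standard facts about them (Schilling, Song and Vondraček (2012), Chapters 6 and 7).

* Each $f\in\mathcal P$ is nondecreasing on $(0,\infty)$.
* If $f\in\mathcal P$, then $c/f(c)\in\mathcal P$.
* We have $f\in\mathcal P$ and $f(0)=1$ if and only if $1/f(c)=\int(1+wc)^{-1}\pi(dw)$ for a probability distribution $\pi$ with bounded support in $[0,\infty)$.

Let $u\in\mathcal P$ with $u(0)=u'(0)=1$. Then $u-1$ and $c/(u-1)$ are in $\mathcal P$, and the latter is at least one on $(0,\infty)$. So $f_u\in\mathcal P$ and $f_u(0)=1$. Let $\pi$ represent $1/f_u$. Since $f_u(c)\ge c$, letting $c\to\infty$ gives $\int w^{-1}\pi(dw)\le1$. Consequently
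$$(\mathcal Tu)(c)=\exp\int\log(1+wc)\,\frac{\pi(dw)}w$$
has argument between zero and a straight angle in the upper half plane, as in the Markov-Krein correspondence. Thus $\mathcal Tu\in\mathcal P$, again with value and derivative one at zero.

Now iterate $\mathcal T$ from $u=1+c$. For $k\ge2$, the $k$th Taylor coefficient of $\mathcal Tu$ is $1/k$ times that of $u$, plus a polynomial in the lower ones. By induction on $k$, every coefficient converges. Hence all moments of the distributions attached to the iterates by (2.15) converge. A weak limit point $\nu_2$ has the limiting moments, and so solves (2.13) as an identity of formal power series.

Finally, (2.13) for $j=2$ is equivalent to
$$S(\gamma)=-\frac{\log(1-\gamma)}\gamma+\int_0^1\log S(t\gamma)\,dt .$$
On a small disc, consider the analytic functions with $|S-1|\le2|\gamma|$, under the distance $\sup|S-\tilde S|/|\gamma|$. The right side maps this set into itself, with Lipschitz constant close to $1/2$. The unique formal solution is therefore analytic at zero. So the moments of $\nu_2$ grow at most geometrically, and its support is bounded. ∎

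The condition $\Delta\to0$ cannot be dropped. If Assumption 2 holds and $\Lambda\to0$, Theorem 1 shows that with $\nu_j$-weights
$$\mathrm E(B_j-b)=C_j\Delta+o(1+\Delta),$$
where $C_j=1,\ 3/2,\ 1/2$ for $j=1,2,3$.

To conclude, the constant order agreement of the five corrections extends from fixed $p$ to $p=o(\sqrt n)$ on $\mathcal X_{n,p}$. Beyond that range, none of the methods covered by Theorem 2 is accurate over the whole class. On balanced designs each correction can be repaired, but $B_1$, $B_2$ and $B_3$ need three different weight distributions. We have not treated a misspecified mean, unequal error variances, weights adapted to the design, or combinations whose coefficients grow with $n$, as in the jackknife.
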